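# A Short Convergence Proof for the Partial First-Order Affine-Scaling Method

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained analysis of the partial first-order affine-scaling method of Gu and Yuan, under their hypotheses: nondegeneracy, full rank of the selected constraints, a bounded level set, and a scaling exponent $\gamma\ge\frac12$. With no upper bound on the stepsizes, we prove that all cluster points are stationary for convex or concave objectives, and we obtain all of their rates for quadratic objectives. Their theorem under strict complementarity is proved as stated for $\gamma=\frac12$. For every $\gamma>\frac12$ we show by a counterexample that it is false as stated, and we prove it when the steps tend to zero, as they do for bounded stepsizes.

**Keywords** Affine scaling, interior point, global convergence, convergence rate

**MR(2010) Subject Classification** 65K05, 90C30, 90C51

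## 1 Introduction

Affine-scaling (AS) methods are interior point methods that apply to problems of the form

$$\min_{x\in\mathbb R^m} f(x),\qquad \text{s.t. } A^Tx\le b, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ has rank $m$, $b\in\mathbb R^n$, and $f:\mathbb R^m\to\mathbb R$ is continuously differentiable. They take steepest descent steps in a metric that restricts motion towards nearby constraints.

Dikin [4] introduced the technique; see Vanderbei and Lagarias [12] for his convergence proof. Gonzaga and Carlos [6] treated convex objectives under nondegeneracy. Tseng et al. [11] introduced the scaling exponent $\gamma$ and, under assumptions on the stepsizes, proved global convergence results and sublinear rates for quadratic objectives. Bomze et al. [3] extended this analysis to Hessian barrier metrics, with bounded stepsizes. Ding and Toh [5] studied the underlying flow and its nonstationary equilibria.

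When $n\gg m$, it pays to form the direction from a few nearly active constraints, as Tits et al. [10] did for linear programming. Gu and Yuan [7] did so for (1.1), using the direction

$$d^t=-\big[A_{I^t}(S^t_{I^t})^{-2\gamma}A_{I^t}^T\big]^{-1}\nabla f(x^t), \tag{1.2}$$

where $S^t$ is the diagonal matrix of slacks and $I^t$ indexes the $M$ smallest slacks. Their analysis extends that of [11] and imposes no bound on the stepsizes. It has three stages:

- The multiplier estimates are controlled by the Sherman–Morrison–Woodbury formula.
- Stationarity is deduced from $x^{t+1}-x^t\to0$ and the connectedness of the set of cluster points.
- The rates are derived from Hoffman's error bound [8].

In this paper, we use none of these tools, and we replace them by three observations:

- The multiplier estimates are bounded because nearly active constraints are linearly independent.
- A slack whose multiplier estimate stays away from zero cannot move without a proportional decrease in $f$. This yields a potential function that gives both global convergence theorems.
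- When $f$ is quadratic, so is its Lagrangian, and the error bound behind the rates follows from the identity $B=BB^+B$ for the pseudoinverse.

Under the hypotheses of [7] (Assumptions 2.1, 2.2, 3.1 and $\gamma\ge\frac12$), our Theorems 3.4, 3.8 and 4.2 give Theorems 3.7, 3.13 and 4.1 of [7] at full strength. The remaining result, [7, Theorem 3.9] on strict complementarity, has to be narrowed, because it is false for $\gamma>\frac12$. We prove it as stated for $\gamma=\frac12$, and for $\gamma>\frac12$ under the added hypothesis $x^{t+1}-x^t\to0$.

Several ingredients are not new. The multiplier estimates and the sign argument of Lemma 3.5 are classical in AS theory [4, 12], and Lemma 3.3 is the usual Armijo argument. The constancy of the gradient in Theorem 3.8 is Mangasarian's observation [9]. The index splitting in Lemma 4.1 is that of [7, 11]. Trapping a sequence by bounding its movement by the decrease in $f$, and the summation in Theorem 4.2, are adapted from Łojasiewicz-type analyses [1, 2]. Everything we need is proved below.

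Section 2 states the method. Section 3 proves global convergence, and Section 4 proves the rates. The counterexample is in Section 5, and Section 6 concludes.

**Preliminaries** We write $s(x)=b-A^Tx$, $\Lambda=\{x\mid s(x)\ge0\}$ and $\Lambda^0=\{x\in\Lambda\mid f(x)\le f(x^0)\}$, where $s(x^0)>0$. Also $s^t=s(x^t)$, $S^t=\mathrm{Diag}(s^t)$ and $g^t=\nabla f(x^t)$. The $j$-th column of $A$ is $A_j$. An index set used as a subscript selects columns or entries, and $J^C$ is the complement of $J$. Constants in $O(\cdot)$ are independent of $t$. A point $x\in\Lambda$ is *stationary* if $\nabla f(x)=Ay$ for some $y\le0$ with $s_j(x)y_j=0$ for all $j$.

## 2 The Partial First-order Affine-scaling Method

The method is studied under two rank conditions from [7].

**Assumption 2.1** At each $x\in\Lambda$, the columns $A_j$ with $s_j(x)=0$ are linearly independent.

**Assumption 2.2** Each matrix $A_{I^t}$ has rank $m$.

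Let $\bar\alpha^t=\sup\{\alpha\mid x^t+\alpha d^t\in\Lambda\}$. In [7], the first trial stepsize is $\alpha_0^t=\sigma_2\bar\alpha^t$, which presupposes $\bar\alpha^t<\infty$. We fix $\kappa>0$ and allow any choice with

$$\min\{\kappa,\sigma_2\bar\alpha^t\}\le\alpha_0^t<\bar\alpha^t. \tag{2.1}$$

This covers the rule of [7]. It also covers the capped rule $\alpha_0^t=\min\{\kappa,\sigma_2\bar\alpha^t\}$, which is always defined.

**Algorithm 2.3**

**Step 0** *Choose $x^0$ with $s^0>0$, $m\le M\le n$, $\gamma\ge\frac12$, $\kappa>0$ and $\beta,\sigma_1,\sigma_2\in(0,1)$. Set $t=0$.*

**Step 1** *Let $I^t$ index $M$ smallest entries of $s^t$. Obtain $d^t$ from (1.2), and choose $\alpha_0^t$ satisfying (2.1).*

**Step 2** *Let $\alpha^t$ be the largest $\alpha\in\{\alpha_0^t\beta^k\mid k=0,1,\dots\}$ with*

$$f(x^t+\alpha d^t)\le f(x^t)+\sigma_1\alpha(g^t)^Td^t. \tag{2.2}$$

**Step 3** *Set $x^{t+1}=x^t+\alpha^td^t$, increase $t$ by one, and return to Step 1.*

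If $g^t=0$, then $x^t$ is stationary and the method stops. We assume that this never happens. Then $d^t$ is a descent direction, Step 2 is well defined, and $s^t>0$ for all $t$.

Define the multiplier estimate $y^t\in\mathbb R^n$ and its scaled version $\eta^t$ by

$$y^t_j=\begin{cases}-(s_j^t)^{-2\gamma}A_j^Td^t,& j\in I^t,\\ 0,& j\notin I^t,\end{cases}\qquad \eta^t=(S^t)^\gamma y^t.$$

**Lemma 2.4** *For all $t$,*

$$Ay^t=g^t,\qquad -(g^t)^Td^t=\|\eta^t\|^2>0, \tag{2.3}$$

$$s_j^{t+1}-s_j^t=\alpha^t(s_j^t)^{2\gamma}y_j^t\quad\text{whenever } y_j^t\ne0, \tag{2.4}$$

$$f(x^t)-f(x^{t+1})\ge\sigma_1\alpha^t\|\eta^t\|^2=\sigma_1\sum_{j=1}^n|y_j^t|\,|s_j^{t+1}-s_j^t|. \tag{2.5}$$

*Proof* The equation $Ay^t=g^t$ restates (1.2), and its inner product with $d^t$ gives the rest of (2.3). Equation (2.4) holds because $s^{t+1}-s^t=-\alpha^tA^Td^t$. Finally, (2.5) follows from (2.2)–(2.4). □

## 3 Global Convergence

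In this section, we first find the multipliers at the cluster points, and then determine their signs.

**Assumption 3.1** The level set $\Lambda^0$ is bounded.

Throughout Sections 3 and 4, Assumptions 2.1, 2.2 and 3.1 are in force, and $\gamma\ge\frac12$. The iterates lie in the compact set $\Lambda^0$, so $\{s^t\}$ and $\{g^t\}$ are bounded and $f(x^t)$ decreases strictly to a limit $v$. Put $\Delta^t=f(x^t)-v>0$. Let $X'$ be the set of cluster points of $\{x^t\}$, on which $f=v$.

**Lemma 3.2** *We have $\|d^t\|=O(\|\eta^t\|)$ and $\inf_t\alpha_0^t>0$, and the sequences $\{d^t\}$ and $\{y^t\}$ are bounded.*

*Proof* We have $A_{I^t}^Td^t=-(S^t_{I^t})^\gamma\eta^t_{I^t}$, and $A_{I^t}$ ranges over finitely many matrices of rank $m$. Hence $\|d^t\|=O(\|\eta^t\|)$. By (2.3), $\|\eta^t\|^2=O(\|\eta^t\|)$, so $\{\eta^t\}$ and $\{d^t\}$ are bounded.

If the columns of $A_K$ are dependent, then $\max_{j\in K}s_j(x)$ is positive on the compact set $\Lambda^0$ by Assumption 2.1. Let $\epsilon>0$ be a common lower bound for these finitely many functions. Then, for each $t$, the set $K=\{j\mid s_j^t<\epsilon\}$ indexes independent columns. In particular, $|K|\le m\le M$, so $K\subseteq I^t$.

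For $j\notin K$, we have $|y_j^t|\le\epsilon^{-\gamma}|\eta_j^t|$, which is bounded. The equation $A_Ky_K^t=g^t-A_{K^C}y^t_{K^C}$ then bounds $y_K^t$.

Finally, $|A_j^Td^t|=O(s_j^t)$ for every $j$. For $j\in K$, this holds because $|A_j^Td^t|=(s_j^t)^{2\gamma}|y_j^t|$ and $2\gamma\ge1$. For $j\notin K$, it holds because $s_j^t\ge\epsilon$. Thus $\inf_t\bar\alpha^t>0$, and (2.1) gives $\inf_t\alpha_0^t>0$. □

**Lemma 3.3** *We have $\eta^t\to0$ and $d^t\to0$. If $f$ is quadratic, then $\inf_t\alpha^t>0$.*

*Proof* If $\alpha^t<\alpha_0^t$, then $\alpha^t/\beta$ violates (2.2). The mean value theorem gives $\xi\in(0,\alpha^t/\beta)$ with

$$[\nabla f(x^t+\xi d^t)-g^t]^Td^t>(1-\sigma_1)\|\eta^t\|^2. \tag{3.1}$$

Suppose that $\|\eta^t\|$ stays away from zero along a subsequence. Along it, $\alpha^t\to0$ by (2.5), so (3.1) eventually applies by Lemma 3.2. The left side of (3.1) tends to zero, since $\nabla f$ is uniformly continuous on bounded sets. This is a contradiction, so $\eta^t\to0$ and hence $d^t\to0$.

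For quadratic $f$, the left side of (3.1) is $O(\alpha^t\|d^t\|^2)=O(\alpha^t\|\eta^t\|^2)$. This bounds $\alpha^t$ away from zero when $\alpha^t<\alpha_0^t$, and Lemma 3.2 does so when $\alpha^t=\alpha_0^t$. □

**Theorem 3.4** *Let Assumptions 2.1, 2.2 and 3.1 hold, and let $\gamma\ge\frac12$. For each $\bar x\in X'$, exactly one vector $\bar y=y(\bar x)$ satisfies*

$$A\bar y=\nabla f(\bar x),\qquad s_j(\bar x)\bar y_j=0\quad\text{for all } j. \tag{3.2}$$

*Moreover, $y^t\to\bar y$ along every subsequence on which $x^t\to\bar x$.*

*Proof* Along such a subsequence, $y^t$ is bounded, and its cluster points satisfy (3.2) because $Ay^t=g^t$ and $\eta^t\to0$. By Assumption 2.1, (3.2) has at most one solution. □

Thus $\bar x\in X'$ is stationary exactly when $y(\bar x)\le0$. The next two lemmas control this sign.

**Lemma 3.5** *For every $j$, $\liminf_t y_j^t\le0$.*

*Proof* Otherwise $\eta_j^t\to0$ forces $s_j^t\to0$, while (2.4) shows that the positive sequence $\{s_j^t\}$ is eventually increasing. □

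**Lemma 3.6** *Let $H$ be an index set such that $F=\{x\in X'\mid s_H(x)=0\}$ is nonempty, and $y_j(x)\ne0$ for all $x\in F$ and $j\in H$. Then $s_H^t\to0$, and $\liminf_t|y_j^t|>0$ for all $j\in H$.*

*Proof* There is $\delta>0$ such that

$$t\ge1/\delta\ \text{ and }\ \|s_H^t\|_1<\delta\quad\Longrightarrow\quad|y_j^t|\ge\delta\ \text{ for all } j\in H. \tag{3.3}$$

Otherwise, letting $\delta\to0$ and using Theorem 3.4, we would find $x\in F$ and $j\in H$ with $y_j(x)=0$. Consider the potential

$$\psi^t=\|s_H^t\|_1+\frac{\Delta^t}{\sigma_1\delta}.$$

If $t\ge1/\delta$ and $\psi^t<\delta$, then (3.3) and (2.5) give

$$\|s_H^{t+1}-s_H^t\|_1\le\frac{\Delta^t-\Delta^{t+1}}{\sigma_1\delta},$$

so $\psi^{t+1}\le\psi^t$. Since $F\neq\emptyset$, we have $\liminf_t\psi^t=0$. Hence $\{\psi^t\}$ is eventually nonincreasing and tends to zero. This proves the first claim, and (3.3) gives the second. □

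We apply Lemma 3.6 first to a single index, and then to the support of a multiplier.

**Theorem 3.7** *Let Assumptions 2.1, 2.2 and 3.1 hold, and let $\gamma\ge\frac12$. Suppose that every $x\in X'$ satisfies strict complementarity, that is, $s_j(x)-y_j(x)\ne0$ for all $j$. If $\gamma=\frac12$, or if $x^{t+1}-x^t\to0$, then all cluster points of $\{x^t\}$ are stationary. The condition $x^{t+1}-x^t\to0$ holds whenever $\sup_t\alpha^t<\infty$.*

*Proof* The last sentence follows from $d^t\to0$.

Suppose that $y_j(\bar x)>0$ for some $\bar x\in X'$ and some $j$. Then $s_j(\bar x)=0$, and by strict complementarity Lemma 3.6 applies with $H=\{j\}$. So there is $\delta>0$ with $|y_j^t|\ge\delta$ for all large $t$. The sign of $y_j^t$ is positive infinitely often by Theorem 3.4, and negative infinitely often by Lemma 3.5. Therefore, along some subsequence,

$$y_j^t\le-\delta,\qquad y_j^{t+1}\ge\delta.$$

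Along this subsequence, $x^{t+1}-x^t\to0$. Either this is assumed, or $\gamma=\frac12$ and $0<s_j^{t+1}=s_j^t(1+\alpha^ty_j^t)$ gives $\alpha^t<1/\delta$. On a further subsequence, $x^t$ and $x^{t+1}$ have a common limit. By Theorem 3.4, so do $y_j^t$ and $y_j^{t+1}$, a contradiction. □

**Theorem 3.8** *Let Assumptions 2.1, 2.2 and 3.1 hold, and let $\gamma\ge\frac12$. If $f$ is convex or concave, then $\{y^t\}$ converges and all cluster points of $\{x^t\}$ are stationary.*

*Proof* Fix $\bar x\in X'$, and put $\bar y=y(\bar x)$ and $H=\{j\mid\bar y_j\ne0\}$. Then $s_H(\bar x)=0$. The function $\ell(x)=f(x)+\bar y^Ts(x)$ is convex or concave, and $\nabla\ell(\bar x)=0$. So $\ell(\bar x)=v$ is its global minimum or maximum value.

Any $x\in X'$ with $s_H(x)=0$ also has $\ell(x)=v$. Hence $\nabla\ell(x)=0$, that is, $\nabla f(x)=A\bar y$. The uniqueness in Theorem 3.4 gives $y(x)=\bar y$.

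Lemma 3.6 therefore applies, and $s_H^t\to0$. Thus every $x\in X'$ has $s_H(x)=0$, and so $y(x)=\bar y$. By Theorem 3.4, $y^t\to\bar y$, and by Lemma 3.5, $\bar y\le0$. □

## 4 Convergence Rates When $f$ is Quadratic

In this section, $f(x)=\frac12x^TQx+c^Tx$ with $Q$ symmetric and possibly indefinite. All the rates come from one inequality. Put $\mu_j^t=\min\{s_j^t,|y_j^t|\}$.

**Lemma 4.1** $\Delta^t=O\big(\sum_j\mu_j^t|y_j^t|\big)$.

*Proof* The sum is positive for every $t$, so we may ignore finitely many iterations. Classify the iterations by the set $J=\{j\mid s_j^t\le|y_j^t|\}$. There are finitely many classes, so it suffices to treat one infinite class $\mathcal T$.

Consider the quadratic function

$$\ell(x,z)=f(x)+z^Ts_J(x),\qquad (x,z)\in\mathbb R^m\times\mathbb R^{|J|}.$$

For $t\in\mathcal T$, the equation $Ay^t=g^t$ gives

$$\nabla\ell(x^t,y_J^t)=(A_{J^C}y^t_{J^C},\ s_J^t)=O(\|\mu^t\|). \tag{4.1}$$

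Also $\mu^t\to0$, because $(\mu_j^t)^{1+\gamma}\le|\eta_j^t|$. Fix a cluster point of $\{(x^t,y_J^t)\}_{t\in\mathcal T}$. By (4.1), it is a critical point of $\ell$. There $s_J=0$, so $\ell=v$.

Let $B$ be the Hessian of $\ell$, and $B^+$ its pseudoinverse. At displacement $q$ from this critical point,

$$\nabla\ell=Bq,\qquad \ell-v=\tfrac12q^TBq=\tfrac12(\nabla\ell)^TB^+\nabla\ell.$$

Evaluating at $(x^t,y_J^t)$ and using (4.1), we obtain

$$\Delta^t+(y_J^t)^Ts_J^t=O(\|\mu^t\|^2).$$

Both $|(y_J^t)^Ts_J^t|$ and $\|\mu^t\|^2$ are at most $\sum_j\mu_j^t|y_j^t|$. □

**Theorem 4.2** *Let Assumptions 2.1, 2.2 and 3.1 hold, let $\gamma\ge\frac12$, and let $f$ be quadratic. Put $\bar\gamma=\max\{1+\gamma,2\gamma\}$ and $\omega=1/(\bar\gamma-1)$.*

(1) *There is $C>0$ with $0\le f(x^t)-v\le Ct^{-\omega}$ for all $t\ge1$.*

(2) *If $\gamma<1$, then $\{x^t\}$ converges to a stationary point $\bar x$, and there is $C'>0$ with $\|x^t-\bar x\|\le C't^{-\frac{1-\gamma}{2\gamma}}$ for all $t\ge1$.*

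(3) *If $\gamma=\frac12$ and $s(\bar x)-y(\bar x)>0$, then $f(x^t)\to v$ Q-linearly and $x^t\to\bar x$ R-linearly.*

*Proof* Since $\bar\gamma\ge2\gamma$ and $\bar\gamma\ge1+\gamma$, and $\{y^t\}$ is bounded,

$$(\mu_j^t|y_j^t|)^{\bar\gamma}\le(s_j^t)^{2\gamma}|y_j^t|^{2\bar\gamma-2\gamma}=O\big((\eta_j^t)^2\big).$$

By Lemma 4.1, the following holds with $p=\bar\gamma$:

$$(\Delta^t)^p=O(\|\eta^t\|^2). \tag{4.2}$$

We draw two consequences from (4.2), for a general exponent $p$. First, (2.5) and $\inf_t\alpha^t>0$ give $\rho>0$ with

$$\Delta^t-\Delta^{t+1}\ge\rho(\Delta^t)^p. \tag{4.3}$$

Second, if $0<p<2$, then Lemma 3.2, (2.5) and the concavity of $\tau\mapsto\tau^{1-p/2}$ give

$$\|x^{t+1}-x^t\|=O(\alpha^t\|\eta^t\|)=O\Big(\frac{\Delta^t-\Delta^{t+1}}{(\Delta^t)^{p/2}}\Big)=O\big((\Delta^t)^{1-p/2}-(\Delta^{t+1})^{1-p/2}\big).$$

Summing shows that $\{x^t\}$ has a limit $\bar x$, and that

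$$\|x^t-\bar x\|=O\big((\Delta^t)^{1-p/2}\big). \tag{4.4}$$

(1) Take $p=\bar\gamma>1$. By the convexity of $\tau\mapsto\tau^{1-p}$ and (4.3),

$$(\Delta^{t+1})^{1-p}-(\Delta^t)^{1-p}\ge(p-1)(\Delta^t)^{-p}(\Delta^t-\Delta^{t+1})\ge(p-1)\rho.$$

Summing gives $\Delta^t\le[(p-1)\rho t]^{-\omega}$.

(2) Here $p=1+\gamma<2$ and $\omega=1/\gamma$, so the rate follows from (4.4) and (1). By Theorem 3.4, $y^t\to y(\bar x)$, and by Lemma 3.5, $y(\bar x)\le0$.

(3) Each positive sequence $\max\{s_j^t,|y_j^t|\}$ now has a positive limit. Hence

$$\mu_j^t|y_j^t|=\frac{s_j^t(y_j^t)^2}{\max\{s_j^t,|y_j^t|\}}=O\big((\eta_j^t)^2\big).$$

By Lemma 4.1, (4.2) holds with $p=1$. Then (4.3) reads $\Delta^{t+1}\le(1-\rho)\Delta^t$, and (4.4) reads $\|x^t-\bar x\|=O((\Delta^t)^{1/2})$. □

## 5 A Counterexample

Theorem 3.9 of [7] asserts stationarity under strict complementarity for all $\gamma\ge\frac12$, with no condition on the steps. It rests on [7, Lemma 3.8], which asserts that $x^{t+1}-x^t\to0$. The proof of that lemma replaces $g^t$ by its limit in a product with $\alpha^t$, although $\alpha^t$ may be unbounded. In this section, we show that both statements fail for $\gamma>\frac12$. The construction plays no part in the proofs above.

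**Theorem 5.1** *Let $\gamma>\frac12$, $m=n=M=2$ and $\sigma_2=\frac12$, and use the rule $\alpha_0^t=\sigma_2\bar\alpha^t$ of [7]. There is an instance of (1.1) with $f\in C^\infty$, satisfying Assumptions 2.1, 2.2 and 3.1, on which Algorithm 2.3 has exactly two cluster points. Both satisfy strict complementarity, and one is not stationary.*

*Proof* Let $A$ be the negative of the identity and $b=0$. Then $s(x)=x=(u,w)$, $y^t=-g^t$ and $d^t=-(S^t)^{2\gamma}g^t$, and Assumptions 2.1 and 2.2 hold. We prescribe the iterates $x^t=(u_t,w_t)$ by

$$x^{2k}=\Big(\tfrac12\big(\tfrac34\big)^k,\ 2+\tfrac2{k+3}\Big),\qquad x^{2k+1}=\Big(\big(\tfrac34\big)^{k+1},\ 1+\tfrac1{k+3}\Big),\qquad k\ge0.$$

Each step halves one coordinate and increases the other. Put $a_t=\frac12u_t^{1-2\gamma}$, and prescribe the gradients and values

$$g^t=-\frac{(S^t)^{-2\gamma}(x^{t+1}-x^t)}{a_t},\qquad f_t=-\sum_{i\ge t}(g^i)^T(x^{i+1}-x^i).$$

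Direct calculation gives $g^t=((-1)^{t+1},q_t)$ with $q_t=O(u_t^{2\gamma-1})$. Since $\gamma>\frac12$, the numbers $q_t$, $f_t$ and $r_t=f_t+(-1)^tu_t$ all tend to zero geometrically.

To interpolate these data, choose $C^\infty$ functions $\varphi,\chi,\zeta$ on $\mathbb R$ as follows:

- $\varphi$ is bounded, equals $1$ on $[1,\frac43]$, and equals $-1$ on $[2,\frac83]$;
- $\chi$ equals $1$ near $0$ and vanishes outside $[-1,1]$;
- $\zeta$ vanishes on $(-\infty,4]$, and $\zeta(\tau)/\tau\to\infty$ as $\tau\to\infty$.

Define

$$f(u,w)=u\varphi(w)+\zeta(u+w)+\sum_{t\ge0}\big[r_t+q_t(w-w_t)\big]\,\chi\big((t+8)^2(w-w_t)\big).$$

The series and all its termwise derivatives converge uniformly, because $r_t$ and $q_t$ decay geometrically. So $f\in C^\infty$, and the term $\zeta$ makes its level sets in $\Lambda$ bounded. The intervals $|w-w_t|\le(t+8)^{-2}$ are pairwise disjoint, and $u_t+w_t<4$. Hence $f(x^t)=f_t$ and $\nabla f(x^t)=g^t$.

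At $x^t$, the search direction is therefore $d^t=(x^{t+1}-x^t)/a_t$. Since the step to $x^{t+1}$ halves one coordinate and increases the other, $\bar\alpha^t=2a_t$ and $\alpha_0^t=a_t$. This first trial passes (2.2) for every $\sigma_1\in(0,1)$, because $f_{t+1}-f_t=a_t(g^t)^Td^t<0$. So the algorithm generates the prescribed sequence.

The cluster points are $(0,1)$ and $(0,2)$, with multipliers $(-1,0)$ and $(1,0)$. The corresponding vectors $s-y$ are $(1,1)$ and $(-1,2)$, which have no zero entry. The point $(0,2)$ is not stationary, since its multiplier has a positive entry. □

The proof of the convex or concave case in [7] also passes through [7, Lemma 3.8]. Our Theorem 3.8 shows that this case is nevertheless true as stated.

## 6 Conclusion

Under the hypotheses of [7], one potential function proves global convergence of the partial first-order affine-scaling method for convex or concave objectives. One identity for the Lagrangian gives all the rates of [7] for quadratic objectives. Neither argument needs an upper bound on the stepsizes. For general smooth objectives, strict complementarity suffices when $\gamma=\frac12$, but not when $\gamma>\frac12$. In the latter case, capping the first trial stepsize restores the conclusion.
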